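# Many-to-One Stable Matching: Marginal Students and the Limits of Fairness

Claude

*Autonomous unpublished manuscript*

Sethuraman, Teo, and Qian showed that when universities have responsive preferences, there is a stable matching that every agent weakly prefers to at least half of all stable matchings. We ask what fraction can be guaranteed when universities rank groups of students in other ways. We determine it, over markets that have a stable matching, for every family of strict preferences over groups that includes the responsive ones. The answer depends on the *width* $w$, the largest number of students in an applicant pool whose admission decision some single newcomer would reverse. If $w=1$, the fraction is $1/2$, even with complementarities. If $w\ge2$ and preferences satisfy substitutability and the law of aggregate demand, it is the root of $\gamma=(1-\gamma)^w$. In every other case it is zero. Under the same two conditions, we also find the best guarantee for couples, and show that an additional seat never hurts a student under the median stable matching.

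*Key words:* stable matching; university admissions; median; fairness; correlation inequalities; matching with couples

*MSC2000 subject classification:* Primary: 91B68; secondary: 06D99, 60E15

**1. Introduction.** The algorithm of Gale and Shapley [13] finds a stable matching that is best for one side of the market and worst for the other. Much subsequent work has sought a compromise. Teo and Sethuraman [25] proved that in the marriage model, giving every agent the median of his or her stable partners, counted with multiplicity, yields a stable matching. Sethuraman, Teo, and Qian [23] extended this to university admissions by packing a fractional stable matching into bins and cutting the bins at half their height. Fleiner [10] and Klaus and Klijn [19] gave lattice proofs.

These results assume that a university ranks students individually and admits the best ones. Many do not: they reserve seats for minorities, divide their quota among departments, or fill double rooms. The stable classes of such a university need not be ordered by its admission decisions, and the median argument no longer protects it.

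**1.1. Problem description, motivation, and results.** Define an agent's *share* in a stable matching $\mu$ to be the fraction of all stable matchings that the agent ranks no higher than $\mu$. This is an analog of the quantile shares of Babichenko et al. [3] in fair division. The median theorem gives every agent a share of at least $1/2$. Our question is: *How large a share can be promised to everyone under other preferences, and where should the bins be cut to deliver it?*

The literature has concentrated on when an exact median exists. Huang [18] extended the packing procedure and the students' median to laminar constraints, and Garg [14] treated medians in distributive lattices. Chen et al. [6] obtained medians for both sides under strong substitutability and the law of aggregate demand; Manasero and Neme [21] recently characterized the quantile matchings of that domain. Klaus and Klijn [20] studied medians for roommates. To our knowledge, the best guarantee outside such domains has not been studied.

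Theorem 3.1 determines it for every family of strict preferences that includes the responsive ones. The only possible values are
$$\gamma_1=\tfrac12,\quad \gamma_2=\tfrac{3-\sqrt5}{2}\approx0.382,\quad \gamma_3\approx0.318,\quad\dots,\quad\text{and }0,$$
where $\gamma_w\in(0,1)$ solves $\gamma=(1-\gamma)^w$, so that $\gamma_w\sim(\ln w)/w$.

Suppose preferences satisfy substitutability and the law of aggregate demand, and have width $w$. Then the optimal guarantee is obtained by cutting the picture of [23] at height $\gamma_w$, whereas the median guarantees only $2^{-w}$. A single minority reserve thus moves the best cut from the midpoint to the golden section.

Complementarities behave differently. Universities that admit students only in pairs preserve the guarantee of $1/2$. If pairs and reserves may occur in the same market, no positive guarantee survives.

Our tools are the fixed-point encoding of Subramanian [24] and Feder [9], and a correlation inequality. The link between them is Lemma 3.1, which shows that a university can improve from one stable matching to another only if the decision on one of its marginal students changes.

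**1.2. Organization of the paper.** The model is described in §2. In §3 we state the classification, illustrate it, and prove it. Section 4 treats couples and changes in quotas, and §5 lists open questions.

**2. The stable admissions model with group preferences.** There are finite sets $U$ of universities and $A$ of students, and a set $\Gamma\subseteq U\times A$ of acceptable pairs. Student $a$ has a strict order $>_a$ on her acceptable universities and prefers each of them to being unmatched. Each university has a *rule*: a strict linear order on the subsets of a finite set of students that includes all who find it acceptable.

For a pool $D$ of applicants, let $C(D)$ be the best subset of $D$, and let $R(D)=D\setminus C(D)$. Enlarging the pool either leaves the choice unchanged or strictly improves it. Also, a set that is strictly better than $C(D)$ must contain a student outside $D$.

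A matching $\mu$ assigns each student to at most one acceptable university. Let
$$D_u(\mu)=\{a:(u,a)\in\Gamma,\ u\ge_a\mu(a)\}.$$
The matching is *stable* if $\mu(u)=C_u(D_u(\mu))$ for all $u$. That is, no university can improve by dismissing students or by recruiting a group of willing ones.

**2.1. Definitions and notation.** A *responsive* rule with quota $q$ chooses the $q$ best applicants under a fixed ranking, or all of them if there are fewer. For these rules our notion of stability is that of [23].

A rule is *substitutable* if $D\subseteq D'$ implies $R(D)\subseteq R(D')$. It satisfies the *law of aggregate demand* [16] if $D\subseteq D'$ implies $|C(D)|\le|C(D')|$. We call a rule with both properties *regular*.

A newcomer $s\notin D$ *reverses* $t\in D$ if $t$ belongs to exactly one of $C(D)$ and $C(D+s)$. A student is *marginal at* $D$ if some newcomer reverses her. The *width* of a rule is the largest number of marginal students at any pool.

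A rule is *nonexpansive* if no newcomer ever reverses two students. A rejected newcomer reverses nobody, so adding one applicant changes $R$ in at most one element. Hence, for a nonexpansive rule,
$$|R(D)\,\triangle\,R(D')|\le|D\,\triangle\,D'|.\tag{1}$$

Every rule of width one is nonexpansive. Under a substitutable rule, only admitted students can be reversed, and an admitted newcomer who reverses $k$ students changes the size of the class by $1-k$. Therefore a rule is regular if and only if it is substitutable and nonexpansive.

Some examples may be helpful.

- A responsive rule has width at most one: only the worst admitted student can be marginal.
- A regular rule that never admits more than $q$ students has width at most $q$.
- If a regular rule respects a fixed ranking within each of $\tau$ types of students, its width is at most $\tau$, because only the worst admitted student of a type can be marginal. The minority reserve rules of Hafalir et al. [15] have $\tau=2$.
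- Consider the rule that admits the largest possible even number of its best applicants, up to a positive even quota. It is not substitutable, but it has width one. The corresponding rule for multiples of three is not nonexpansive.

**2.2. Rejection vectors.** Following [9, 24], we encode a matching $\mu$ by $r^\mu\in\{0,1\}^\Gamma$, where $r^\mu(u,a)=1$ if and only if $u>_a\mu(a)$.

For any $r\in\{0,1\}^\Gamma$, let $D_u(r)$ consist of the students $a$ for whom either $u$ is the first choice, or $r(v,a)=1$ for the university $v$ immediately above $u$ on $a$'s list. Define a map $F$ on $\{0,1\}^\Gamma$ by
$$F(r)(u,a)=1\iff a\in R_u(D_u(r)).$$
We write $\|\cdot\|$ for the $\ell_1$ norm, and $\vee,\wedge$ for the coordinatewise maximum and minimum.

LEMMA 2.1. *The map $\mu\mapsto r^\mu$ is a bijection from the stable matchings to the fixed points of $F$. If all rules are nonexpansive, then $\|F(r)-F(r')\|\le\|r-r'\|$. In that case any two stable matchings $\mu,\nu$ leave the same students unmatched, and (1) holds with equality for $D_u(\mu)$ and $D_u(\nu)$ at every $u$.*

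PROOF. At a fixed point, the ones in each student's coordinates form an initial segment of her list. Thus the fixed point is $r^\mu$ for some $\mu$. Because $D_u(r^\mu)=D_u(\mu)$, the equation $F(r^\mu)=r^\mu$ is the definition of stability.

Next, by (1),
$$\|F(r)-F(r')\|=\sum_u|R_u(D_u(r))\triangle R_u(D_u(r'))|\le\sum_u|D_u(r)\triangle D_u(r')|\le\|r-r'\|.$$
For two fixed points both inequalities are tight. Tightness of the first gives equality in (1). The slack in the second counts the students on whose last choice $r$ and $r'$ differ, so there are none. $\square$

For a single market, the next lemma is the lattice theorem of Alkan [2] and Fleiner [11]. The two-market form, needed in §4.2, is close to results of Blum et al. [4].

LEMMA 2.2. *Consider two markets with the same students' lists and with regular rules satisfying $C_u(D)\subseteq C'_u(D)$ for all $u,D$. If $r$ and $r'$ are fixed by the respective maps $F$ and $F'$, then $F$ fixes $r\vee r'$ and $F'$ fixes $r\wedge r'$.*

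PROOF. Both maps are monotone, and $F'\le F$. For $y=r\vee r'$, we have $F(y)\ge F(r)\vee F'(r')=y\ge r$. Since $\|F(y)-r\|\le\|y-r\|$, this forces $F(y)=y$. Likewise, $z=r\wedge r'$ satisfies $F'(z)\le z\le r'$ and $\|r'-F'(z)\|\le\|r'-z\|$, so $F'(z)=z$. $\square$

Monotonicity of $F$ also shows that a market with regular rules has a stable matching.

We use the following case of the inequality of Ahlswede and Daykin [1]: for $X,Y\subseteq\{0,1\}^\Gamma$,
$$|X|\,|Y|\le|X\vee Y|\,|X\wedge Y|,$$
where $X\vee Y=\{x\vee y:x\in X,\ y\in Y\}$, and similarly for $X\wedge Y$. It gives the forms of the Holley [17] and FKG [12] inequalities that we need. Let $P_L$ denote the uniform distribution on $L$.

LEMMA 2.3. *Let $L,L'\subseteq\{0,1\}^\Gamma$ be nonempty.*

(a) *If $L\vee L'\subseteq L$ and $L\wedge L'\subseteq L'$, then $P_L(E)\ge P_{L'}(E)$ for every increasing event $E$.*

(b) *If $L$ is a sublattice and $E_1,\dots,E_k$ are all increasing or all decreasing, then $P_L(\bigcap_iE_i)\ge\prod_iP_L(E_i)$.*

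PROOF. Taking $X=L\setminus E$ and $Y=L'\cap E$ gives $|L\setminus E|\,|L'\cap E|\le|L\cap E|\,|L'\setminus E|$, which is (a). For increasing events, apply (a) to the pair $(L\cap E_1,L)$ and use induction. For decreasing events, reverse the order. $\square$

**3. Fairness guarantees.**

**3.1. Classification.** Let $\mathcal F$ be a family of rules. Its *guarantee* $g(\mathcal F)$ is the largest $c$ with the following property. Every market that has a stable matching, and whose rules belong to $\mathcal F$ up to renaming of students, has a stable matching in which all shares are at least $c$. Put $\gamma_\infty=0$.

THEOREM 3.1. *Let $\mathcal F$ contain all responsive rules, and let $w$ be the supremum of the widths of its rules.*

(a) *If $w=1$, then $g(\mathcal F)=1/2$.*

(b) *If $w\ge2$ and every rule in $\mathcal F$ is regular, then $g(\mathcal F)=\gamma_w$.*

(c) *If $w\ge2$ and some rule in $\mathcal F$ is not regular, then $g(\mathcal F)=0$.*

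The matching that attains (b) is explicit. Let $L$ be the set of rejection vectors of the stable matchings, and let $p(u,a)=P_L(r(u,a)=1)$. For $\alpha\in[0,1)$, the *slice* $\mu_\alpha$ assigns each student $a$ to the first university $u$ on her list with $p(u,a)\le\alpha$. She is unmatched if there is none.

For responsive rules, $\mu_\alpha$ is the horizontal cut at height $\alpha$ through the packing of the average stable matching in [23, Equation (14)]. We call $\mu_{1/2}$ the median.

THEOREM 3.2. *If all rules are regular, then $\mu_\alpha$ is stable. It gives each student a share greater than $\alpha$, and each university of width $w_u$ a share of at least $(1-\alpha)^{w_u}$.*

We look at a small market before turning to the proofs.

**3.2. Example.** University $u$ has two seats, one of which is reserved for the minority students $s_2,t_2$. Its merit order is $s_1,t_1,s_2,t_2$. For $i=1,2$ there are two responsive universities $v_i,v_i'$ and six further students, as in Table 1.

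TABLE 1. Preference lists for $i=1,2$.

| Agent | List, best first |
|---|---|
| $a_i^1,a_i^2,a_i^3$ | $v_i,\ v_i'$ |
| $b_i^1,b_i^2,b_i^3$ | $v_i',\ v_i$ |
| $s_i$ | $v_i,\ u$ |
| $t_i$ | $u,\ v_i$ |
| $v_i$ (quota 4) | $b_i^1,b_i^2,b_i^3,t_i,a_i^3,s_i,a_i^2,a_i^1$ |
| $v_i'$ (quota 3) | $a_i^1,a_i^2,a_i^3,b_i^3,b_i^2,b_i^1$ |

Suppose $j_i$ of the students $b_i^1,b_i^2,b_i^3,t_i$ apply to $v_i$. Then $v_i$ rejects the first $j_i$ of $a_i^1,a_i^2,s_i,a_i^3$. Each rejected student displaces one student, who applies to $v_i$. Hence there are 25 stable matchings, indexed by $(j_1,j_2)\in\{0,\dots,4\}^2$.

The median is $(2,2)$. It gives $u$ its worst class $\{t_1,t_2\}$, in which both students are marginal. This class occurs in only nine stable matchings, so $u$ has share $9/25<\gamma_2$. The slice at height $\gamma_2$ is $(3,3)$, and there every agent has share at least $2/5$.

**3.3. Proof of the guarantees.** The following lemma does not require substitutability.

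LEMMA 3.1. *Suppose all rules are nonexpansive, and let $\mu,\nu$ be stable. If $u$ strictly prefers $\nu(u)$ to $\mu(u)$, then some student $t$ who is marginal at $D_u(\mu)$ has $r^\mu(u,t)\ne r^\nu(u,t)$.*

PROOF. Write $D=D_u(\mu)$, $D'=D_u(\nu)$, and $R=R_u$. Since $\nu(u)$ is better than $C_u(D)$, it contains a student $s\in D'\setminus D$. By Lemma 2.1 and (1),
$$|D\triangle D'|=|R(D)\triangle R(D')|\le|R(D)\triangle R(D+s)|+|R(D+s)\triangle R(D')|\le1+(|D\triangle D'|-1).$$
Equality holds throughout. Thus $R(D)\triangle R(D+s)$ consists of a single student $t$, and $t\in R(D)\triangle R(D')$.

The student $s$ belongs to neither $R(D)$ nor $R(D')$, so $t\ne s$. Therefore $t\in D$, and $s$ reverses $t$. Finally, $t\in R(D)\triangle R(D')$ says that $r^\mu(u,t)\neq r^\nu(u,t)$. $\square$

PROOF OF THEOREM 3.2. By Lemma 2.2, $L$ is a sublattice. We use only that it is a nonempty sublattice of fixed points.

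The rejection vector of $\mu_\alpha$ has a one exactly where $p(u,a)>\alpha$. It is therefore the join, over all $S\subseteq L$ with $P_L(S)>\alpha$, of the meet of $S$. Hence it lies in $L$.

If student $a$ prefers no university to $\mu_\alpha(a)$, her share is one. Otherwise, let $v$ be the worst university that she prefers to $\mu_\alpha(a)$. The increasing event $\{r(v,a)=1\}$ has probability greater than $\alpha$, and on this event she does no better than in $\mu_\alpha$.

Now consider university $u$. At most $w_u$ students are marginal at $D_u(\mu_\alpha)$. Each such student $t$ is admitted, by substitutability, so $p(u,t)\le\alpha$. The events $\{r(u,t)=0\}$ are decreasing, and by Lemma 2.3(b) they all occur with probability at least $(1-\alpha)^{w_u}$. When they do, Lemma 3.1 shows that $u$ does no better than in $\mu_\alpha$. $\square$

Taking $\alpha=\gamma_w$ proves $g(\mathcal F)\ge\gamma_w$ in case (b).

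PROOF THAT $g(\mathcal F)\ge1/2$ IN CASE (a). All rules are nonexpansive. We use Feder's observation [9] that the fixed points are then closed under majority.

List the members of $L$, repeating one if $|L|$ is even. Their coordinatewise majority $z$ is the unique minimizer of the total distance to the listed vectors. By Lemma 2.1, $F(z)$ is no farther than $z$ from any of them. Thus $F(z)=z$, and $z=r^\mu$ for a stable matching $\mu$.

In each coordinate, $z$ agrees with at least half of $L$. Each agent's share depends on agreement in at most one coordinate. For a student, this is the coordinate $(v,a)$ used above. For a university, it is the coordinate of its only marginal student, by Lemma 3.1. All shares are therefore at least $1/2$. $\square$

**3.4. Proof that the guarantees are best possible.** We assemble markets from gates, in the spirit of Mayr and Subramanian [22].

A *wire* is a student who lists two distinct universities. She is an *output* of her first choice and an *input* of her second. Her *label* is 1 if she is not assigned to her first choice, and 0 otherwise. A university may also have *permanent* applicants, who list no other university.

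The pool of a university consists of its permanent applicants, its outputs, and its inputs with label 1. Its rule therefore determines the labels of its outputs from those of its inputs. Call a labeling *consistent* if it obeys these relations at every university.

Consistent labelings correspond one-to-one to stable matchings. Indeed, given a consistent labeling, let each university choose from its pool. No wire is chosen twice, and the pools are exactly the sets $D_u(\mu)$ of the resulting matching. The converse is the definition of stability.

Responsive universities that rank all inputs above all outputs supply two kinds of gate.

- A *threshold gate* has quota $\theta$ and one output, which is 1 exactly when at least $\theta$ inputs are 1.
- A *sorter* has quota $n$, $n$ inputs, and $n$ outputs. If $j$ inputs are 1, its outputs, from worst to best, are $(1^j,0^{n-j})$. We call $j$ its *state*. A sorter with $n=1$ is a *relay*.

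The $\ell$th *line* of a sorter leads from its $\ell$th output, through other gates, back to one of its inputs. Suppose the network is acyclic once these sorters are removed, and that every line returns the label it was given whenever the sorters' outputs are sorted. Then each combination of states extends to exactly one consistent labeling, and there are no others.

PROPOSITION 3.1. *Fix a regular rule of width $w\ge1$ and a rational $\beta\in(0,1)$. There is a market in which one university $u$ has this rule, all others are responsive, and every stable matching gives either some student a share of at most $\beta$, or $u$ a share of $(1-\beta)^w$.*

PROOF. Choose a pool $D$ with marginal students $t_1,\dots,t_w$, reversed by newcomers $s_1,\dots,s_w$. The newcomers are distinct, because the rule is nonexpansive. For $I\subseteq\{1,\dots,w\}$, substitutability gives the inclusion $\supseteq$ in
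$$R(D\cup\{s_i:i\in I\})=R(D)\cup\{t_i:i\in I\},$$
and (1) gives equality.

Make the $s_i$ inputs of $u$, the $t_i$ outputs, and the rest of $D$ permanent. Then $u$ copies the label of $s_i$ to $t_i$ for each $i$. It is strictly worse off when all its inputs are 0 than at any other input.

Write $\beta=(n+1-\ell)/(n+1)$ with $1\le\ell\le n$, and take $w$ sorters with $n$ lines each. Route line $\ell$ of sorter $i$ through $s_i$ and $t_i$, and every other line through its own relay. There are $(n+1)^w$ stable matchings. Under the uniform distribution, the labels of $s_1,\dots,s_w$ are independent, and each equals 1 with probability $\beta$.

If some $s_i$ has label 1, her share is at most $\beta$. If none does, the share of $u$ is $(1-\beta)^w$. $\square$

Letting $\beta\to\gamma_w$ completes the proofs of (a) and (b). When the widths are unbounded, apply the proposition to rules of arbitrarily large width.

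PROOF OF THEOREM 3.1(c). Suppose a rule is not substitutable. Then, at some pool $D$, a newcomer $s$ causes a rejected student $t$ to be admitted. With input $s$, output $t$, and the rest of $D$ permanent, this rule is a NOT gate. We distinguish two cases.

*Case 1: Some rule in $\mathcal F$ is not nonexpansive.* Then a newcomer reverses two students. This gives a gate with one input and two outputs, each equal to the input or to its negation. If a negation occurs, the same rule also supplies NOT gates to correct it. We can therefore make any number of copies of a label.

Fix $k\ge2$. Take $k$ threshold gates of quota 1, with outputs $x_1,\dots,x_k$, and one threshold gate $T$ of quota 2, with output $z$. Feed copies of $x_i$ and $z$ into the $i$th gate, and copies of all the $x_i$ into $T$. Consistency means
$$x_i=x_i\vee z\ \text{ for all } i,\qquad z=1\iff\textstyle\sum_ix_i\ge2.$$
There are $k+2$ solutions for $x$: the zero vector, the $k$ unit vectors, and the all-ones vector.

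Each $x_i$ equals 1 in just two solutions. So if $x\ne0$, some student has share at most $2/(k+2)$. The solution $x=0$ is the unique worst one for $T$, and gives it share $1/(k+2)$. Letting $k\to\infty$ proves the claim.

*Case 2: All rules in $\mathcal F$ are nonexpansive.* The rule that is not regular is then not substitutable, so NOT gates are available.

Some rule has two marginal students $t_1,t_2$ at a pool $D$, reversed by distinct newcomers $s_1,s_2$. Use it as a gate with inputs $s_1,s_2$, outputs $t_1,t_2$, and the rest of $D$ permanent. Place a NOT gate after each $t_i$ that belongs to $R(D)$. The resulting device reproduces each of the inputs $(0,0)$, $(1,0)$, and $(0,1)$. Its university strictly prefers the last two to the first.

Take one sorter with $n\ge2$ lines. For $i=1,\dots,n-1$ in turn, negate line $i$, pass lines $i$ and $i+1$ through a new copy of the device, and negate line $i$ again. In state $j$, device $i$ receives $(1,0)$ if $j<i$, $(0,0)$ if $j=i$, and $(0,1)$ if $j>i$. It never receives $(1,1)$, so every line returns its label. The stable matchings are thus the $n+1$ states.

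For $1\le i\le n-1$, state $i$ is the unique worst for the university in device $i$. State 0 is the unique worst for the sorter, and state $n$ is the unique worst for the student who is its $n$th output. Every stable matching therefore gives some agent a share of $1/(n+1)$. Letting $n\to\infty$ completes the proof. $\square$

**3.5. Consequences.** Theorem 3.2 and Proposition 3.1 describe the whole trade-off between the two sides. For regular rules of width $w$, the pair of shares $(\alpha,(1-\alpha)^w)$ is always attainable, and its two entries cannot both be raised.

If $\beta<1/2$, the median gives label 0 to every $s_i$ in Proposition 3.1. The median's own worst-case guarantee is consequently exactly $2^{-w}$, compared with the optimal $\gamma_w\sim(\ln w)/w$.

The logarithm comes from counting stable matchings uniformly. If shares are measured by an arbitrary lottery over stable matchings, the slices remain stable, and a union bound gives universities a share of $1-w\alpha$. The resulting guarantee of $1/(w+1)$ is exact. To see this, take $n=1$ in Proposition 3.1, with the uniform lottery on the $w+1$ matchings in which at most one $s_i$ has label 1.

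The decay in case (c) is as fast as it can be. In a market with $m$ agents, fewer than a fraction $1/m$ of the stable matchings give a particular agent a share below $1/m$. Some stable matching therefore gives everyone at least $1/m$. For fixed rules, both constructions in case (c) give the bound $O(1/m)$.

**4. Applications.**

**4.1. Admissions with couples.** In the couples model of [23], each couple partitions the universities into regions. Both members rank the regions in the same order, and rank the universities region by region. A stable matching is *feasible* if every couple whose members are both matched is placed within one region.

Theorem 4.5 of [23] provides a feasible median whenever a feasible matching exists. That median is fair to each member separately, but a couple cares about both placements. Suppose that a couple's joint preference improves strictly when one member moves up his or her list and the other stays put. In this subsection, shares and slices are computed among the feasible matchings.

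THEOREM 4.1. *Suppose a feasible matching exists and all rules are regular, of width at most $w$, where $w\geq1$. Let $\alpha\in(0,1)$ solve $\alpha^2=(1-\alpha)^w$. Then $\mu_\alpha$ is feasible and gives every student, couple, and university a share of at least $\alpha^2$. No larger constant is valid for the markets built from responsive rules and any one regular rule of width $w$.*

PROOF. By Lemma 2.1, the set of matched students is the same in all stable matchings. In the join of two feasible matchings, both members of a matched couple receive the worse of their two regions. In the meet, both receive the better. The feasible matchings thus form a sublattice, and the proof of Theorem 3.2 applies to it.

That proof associates with each student an increasing event, of probability greater than $\alpha$, on which she does no better than in $\mu_\alpha$. Lemma 2.3(b) gives each couple a share of at least $\alpha^2$.

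For the converse, modify the market of Proposition 3.1 to have $w+1$ sorters, with one copy of the rule for each set of $w$ sorters. Route line $\ell$ of each sorter through the copies that involve it, in a common order, and then through $w$ relays. For each pair of sorters, form a couple from two wires that enter these relays, one on each line. Use no wire twice. Put all universities in one region.

If line $\ell$ carries label 1 for two sorters, the corresponding couple has its worst outcome, and its share is $\beta^2$. Otherwise, line $\ell$ carries label 0 for at least $w$ sorters, and some university has share $(1-\beta)^w$. Now let $\beta\to\alpha$. $\square$

In the responsive model of [23], the best cut for couples is therefore at $\alpha=(\sqrt5-1)/2$, and it guarantees $(3-\sqrt5)/2$. Taking $\beta$ slightly above $1/2$ shows that the median can give a couple a share arbitrarily close to $1/4$.

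**4.2. Additional seats.** Under either extreme stable matching, additional capacity helps every student; see Crawford [8] and Chambers and Yenmez [5]. Slices are defined by counting stable matchings, and one more seat can create or destroy many of them. Nevertheless, slices have the same property. We have not found this statement in the literature, even for the median with responsive rules.

THEOREM 4.2. *Consider two markets without couples, with the same students' lists and with regular rules satisfying $C_u(D)\subseteq C'_u(D)$ for all $u,D$. For every $\alpha\in[0,1)$, each student weakly prefers $\mu'_\alpha$ to $\mu_\alpha$.*

PROOF. By Lemma 2.2, the sets $L$ and $L'$ of fixed points satisfy the hypothesis of Lemma 2.3(a). Hence $p'(u,a)\le p(u,a)$ for every $(u,a)\in\Gamma$. The first university on $a$'s list with $p'(u,a)\le\alpha$ therefore comes no later than the first with $p(u,a)\le\alpha$. $\square$

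The theorem covers an increase in a responsive university's quota. It also covers the entry of a university, which can be regarded as initially rejecting everyone. Finally, it covers the departure of a student: put a private university at the top of her list, and let it reject her in the first market and admit her in the second.

**5. Concluding remarks.** The equal split of [23] is the case of width one. With regular rules, each additional marginal student lowers the best guarantee by an exactly known amount. Beyond width one, a single irregular rule in the family removes the guarantee altogether.

Our results establish existence and do not give efficient algorithms. Even for marriage, computing the median is #P-hard (Cheng [7]). It would be useful to know in which markets the slice at height $\gamma_w$ can be approximated quickly. We have also assumed strict preferences and one seat per student. The corresponding classifications for ties and for many-to-many markets remain open.
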